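# An Exponential Lower Bound for Descent in a Penalty Framework for Mathematical Programming with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no penalty function in the framework of Hu and Ralph (Ref. 1) guarantees a polynomial number of descent steps. Steps are counted from a minimizer of the relaxed problem, with a single nondecreasing penalty parameter. A step longer than two fifths of the initial error must not raise the penalized objective above its earlier values anywhere along the way.

For each even $m\ge4$, we construct an integer P-matrix of order $m$, two right-hand sides and $m$ starting points, all with $O(m)$-bit entries. Every penalty function in the framework, even a nonseparable one designed for these data, needs $2^{m/2-2}$ straight steps to halve the error from one of these points. With zero objective and a P-matrix, one right-hand side cannot give such a bound, and $4^m$ steps always suffice. We also give a symmetric positive definite problem on which the cubed Fischer–Burmeister penalty needs $2^{m-2}$ steps and the product penalty needs one.

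**Key Words.** Complementarity constraints, penalty methods, P-matrices, descent methods, lower bounds.

## 1 Introduction

Penalization is a standard way to solve a mathematical program with complementarity constraints (MPCC) by nonlinear programming. The problem is

$$\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0, \tag{1}$$

where all functions are $C^2$ and $G,H$ take values in $\mathbb R^m$. Let $\mathcal F^0$ be the set obtained by omitting the last constraint. Hu and Ralph (Ref. 1) replace (1) by

$$\min_{z\in\mathcal F^0}\ P_\rho(z):=f(z)+\rho\Psi(z),\qquad \Psi(z):=\psi(G(z),H(z)), \tag{2}$$

with $\rho\uparrow\infty$. They admit a wide class of functions $\psi$, and study the stationarity and feasibility of limit points and attraction to regular solutions. The case $\psi(x,y)=x^Ty$ has since been analyzed further and implemented (Refs. 2–4).

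The freedom in $\psi$ raises a quantitative question. Can $\psi$ be chosen, possibly after inspecting the constraint matrix, so that polynomially many descent steps approach the solution? We show that it cannot, for the descent steps defined in Section 1.2. This is already so for the constraints

$$G(z)=z,\qquad H(z)=Mz+q, \tag{3}$$

where $M$ is a P-matrix, that is, all its principal minors are positive. In this case (1) has exactly one feasible point (Ref. 5), and $\Psi$ has no other stationary point on $\mathcal F^0$.

Exponential examples are known for pivoting methods (Murty, Ref. 6; Fathi, Ref. 7) and for parametric quadratic programs (Ref. 8). The closest earlier result is due to Jarre (Ref. 9), who shows that polygonal descent paths for Nesterov's Chebyshev–Rosenbrock function have exponentially many segments. Piecewise linear versions of that function are studied in Ref. 10. Counting segments to bound a whole class of methods is also the approach of Refs. 11–12 to interior-point methods.

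The matrices of Refs. 6–7 cannot answer our question. Suppose that $WM+M^TW$ is positive semidefinite for some positive diagonal $W$. Then $\psi(x,y)=x^TWy$ makes $\Psi$ convex for every $q$, so $\Psi$ descends to the solution along one segment. Such a $W$ exists for every positive definite matrix and every triangular P-matrix. In a triangular example, one variable drives the others along a winding valley, and a large weight on that variable pays for cutting across.

Our main construction is a P-matrix in which *every* complementary pair drives such a valley. The pair that $\psi$ penalizes least then drives a valley whose walls it cannot pay to cross. To our knowledge, this gives the first exponential lower bound that holds for all penalty functions of Ref. 1, including those adapted to the matrix.

Sections 1.1 and 1.2 specify the penalty functions and the steps. Section 2 contains the main result, Theorem 2.1. Section 3.1 gives upper bounds that limit its improvement, and Section 3.2 treats symmetric positive definite matrices.

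### 1.1 Penalty Functions and Stationarity

We use only the first two conditions of Ref. 1 on a $C^2$ function $\psi:\mathbb R^m\times\mathbb R^m\to\mathbb R$.

**Condition A.** For $x,y\ge0$, we have $\psi(x,y)\ge0$, and $\psi(x,y)=0$ exactly when $x^Ty=0$.

**Condition B.** For $x,y\ge0$ and each $i$:

(a) $\partial\psi/\partial y_i=0$ when $x_i=0$, and $\partial\psi/\partial x_i=0$ when $y_i=0$;

(b) both derivatives are positive when $x_i,y_i>0$.

The two examples in Ref. 1 are $x^Ty$ and $\sum_i\phi(x_i,y_i)^3$, where $\phi(s,t)=s+t-\sqrt{s^2+t^2}$ is the Fischer–Burmeister function. Writing $\phi(s,t)=2st/(s+t+\sqrt{s^2+t^2})$ gives

$$(2-\sqrt2)\min\{s,t\}\le\phi(s,t)\le\min\{s,t\},\qquad s,t\ge0. \tag{4}$$

We denote unit vectors by $e^i$, the vector of ones by $\mathbf 1$, and $\max\{t,0\}$ by $t_+$. Put $\psi_i(s,t)=\psi(se^i,te^i)$.

**Lemma 1.1** Let $\psi$ satisfy Conditions A–B. On the nonnegative orthant, $\psi$ is nondecreasing in each variable, and its value is unchanged when a pair with $x_iy_i=0$ is replaced by $(0,0)$. In particular,

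$$\psi(x,y)<\psi_i(2,2)\quad\Longrightarrow\quad\min\{x_i,y_i\}<2. \tag{5}$$

**Proof.** Condition B(b) and continuity make all first derivatives nonnegative. Integrating B(a) along an axis gives the second claim. If $x_i,y_i\ge2$, monotonicity gives $\psi(x,y)\ge\psi_i(2,2)$. □

A feasible point of (1) is *C-stationary* if it satisfies

$$\nabla f+\nabla g^T\lambda+\nabla h^T\mu-\nabla G^T\gamma-\nabla H^T\nu=0,$$

where $\lambda\ge0$, the multipliers of inactive constraints vanish, and $\gamma_i\nu_i\ge0$ for all $i$.

We call a solution *regular* if the constraints are affine, $f$ has a positive definite Hessian, $G_i+H_i>0$ for all $i$, and the active constraints of $\mathcal F^0$ have independent gradients. A regular solution satisfies all the hypotheses on the MPCC in the attraction theorem of Ref. 1, Theorem 3.1.

### 1.2 Descent Runs

Suppose that (1) has a unique solution $z^*$. Let $z^0$ minimize $f$ over $\mathcal F^0$, so that it solves (2) for $\rho=0$. If $f=0$, any point of $\mathcal F^0$ is allowed.

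**Definition 1.1** A *run of degree $d\ge1$ with $N$ steps* consists of points $z^0,\dots,z^N$, parameters $0<\rho_1\le\dots\le\rho_N$, and polynomial arcs $\zeta_k(t)$, $0\le t\le1$, of degree at most $d$ from $z^{k-1}$ to $z^k$. Step $k$ is *short* if

$$\|z^k-z^{k-1}\|_\infty\le\tfrac25\|z^0-z^*\|_\infty .$$

We require

$$\zeta_k(t)\in\mathcal F^0,\qquad P_{\rho_k}(\zeta_k(t))\le\max_{l<k}P_{\rho_k}(z^l) \tag{6}$$

for $t=1$ if the step is short, and for all $t\in[0,1]$ otherwise. The points at which (6) is required, together with $z^0$, are called *tested*. The run *halves the error* if $\|z^N-z^*\|_\infty\le\frac12\|z^0-z^*\|_\infty$.

The steps may be computed in any way, with full knowledge of the problem. The following steps within a convex set $\mathcal F^0$ are admissible:

- any short step that decreases $P_\rho$;
- a step along a descent direction that stops at or before the first local minimizer on that line;
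- a step that decreases a convex majorant of $P_\rho$ which is tight at the current point;
- any step along a descent direction that decreases $P_\rho$, when $P_\rho$ is quadratic.

The last case includes the product penalty with affine constraints and quadratic $f$.

The definition excludes long jumps over ridges of $P_\rho$. Some such restriction is necessary, since a single jump could land on $z^*$. It also excludes changing $\psi$ during a run, as happens when each pair has its own adaptive penalty parameter.

**Lemma 1.2** Every tested point $z$ satisfies $\Psi(z)\le\Psi(z^0)$.

**Proof.** Suppose that $P_{\rho_k}(z^l)\le P_{\rho_k}(z^0)$ for all $l<k$, which is trivial for $k=1$. By (6), the same inequality holds at the tested points of step $k$. Since $f\ge f(z^0)$ on $\mathcal F^0$, all these points satisfy $\Psi\le\Psi(z^0)$. Adding $\rho_{k+1}-\rho_k$ times the latter inequality to the former gives the hypothesis for $k+1$. □

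## 2 A Lower Bound for All Penalty Functions

We begin with a winding valley. It is an iterated tent map, as in Refs. 10 and 13, and its matrix is diagonally similar to that of Ref. 6. The slope is chosen large enough that errors do not accumulate.

**Example 2.1** Fix $n\ge1$. For $(p_0,x)\in\mathbb R\times\mathbb R^n$, define

$$y_k=x_k-p_{k-1},\qquad p_k=600-8(x_k+y_k),\qquad k=1,\dots,n.$$

All these quantities are affine in $(p_0,x)$. Explicitly, $y=Tx-p_0b-c$, where $T$ is unit lower triangular and

$$T_{ki}=2\cdot8^{k-i}\ \ (i<k),\qquad b_k=8^{k-1},\qquad c_k=600(8^{k-1}-1)/7 .$$

With $r_k=\min\{x_k,y_k\}$, we have

$$x_k=(p_{k-1})_++r_k,\qquad p_k=600-8|p_{k-1}|-16r_k. \tag{7}$$

Let $\mathcal V=\{(p_0,x):|r_k|\le4\text{ for all }k\}$. On $\mathcal V$, (7) gives

$$|p_{k-1}|\ge96\ \Rightarrow\ p_k\le-104,\qquad\quad |p_{k-1}|\le54\ \Rightarrow\ p_k\ge104. \tag{8}$$

The two ends of the valley are described by

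$$p_0\le-96,\ \ x=0\quad\Longrightarrow\quad y>0, \tag{9a}$$

$$p_0=100,\ \ x=100e^1\quad\Longrightarrow\quad y_1=0,\ \ y_k>0\ \ (k\ge2). \tag{9b}$$

Indeed, if $x_k=0$ and $p_{k-1}\le-96$, then $y_k>0$ and $p_k=600+8p_{k-1}\le-96$. In (9b), $p_1=-200$. Note that (9a) implies $100b-c>0$.

**Lemma 2.1** Suppose that $z^*=0$, that $x_1,\dots,x_n$ are among the coordinates of $z$, and that $p_0$ is an affine function of $z$. Consider a run of degree $d$ with $\|z^0\|_\infty=100$ and $p_0(z^0)=100$. If $(p_0,x)\in\mathcal V$ at all tested points and the run halves the error, then $dN\ge2^{n-1}$.

**Proof.** Join the arcs into a path parametrized by $[0,N]$, and let $\Theta$ be the closed set of tested times. Across a gap of $\Theta$, each $x_k$ changes by at most $40$.

We first claim that, if $s,t\in\Theta$ and $x_k(s)>50\ge x_k(t)$, then

$$0<p_{k-1}(\tau)\le54\quad\text{for some }\tau\in\Theta\text{ between }s\text{ and }t. \tag{10}$$

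Take the tested time $\tau$ between $s$ and $t$ that is nearest to $s$ and has $x_k(\tau)\le50$. Either $x_k(\tau)=50$ by continuity, or $\tau$ is an end of a gap at whose other end $x_k>50$. In both cases $10<x_k(\tau)\le50$, and (7) yields (10).

Call an interval with endpoints in $\Theta$ a *$k$-crossing* if $p_k\ge100$ at one endpoint and $p_k\le-100$ at the other. We have $x_1(0)\ge96$ and $x_1(N)\le50$. By (8) and (10), $p_1(0)\le-104$ and $p_1(\tau)\ge104$ for some $\tau\in\Theta$. Thus there is a 1-crossing.

Now take a $k$-crossing with $k<n$. By (7), $x_{k+1}\ge96$ at one endpoint and $x_{k+1}\le4$ at the other. By (10), some tested time $\tau$ in the interval has $0<p_k(\tau)\le54$, and $\tau$ is necessarily interior. By (8), $p_{k+1}\ge104$ at $\tau$ and $p_{k+1}\le-104$ at both endpoints. So the interval splits into two $(k+1)$-crossings.

By induction, there are $2^{n-1}$ $n$-crossings with disjoint interiors. Choose $\beta\in(-100,100)$ such that $p_n$ is not identically $\beta$ on any arc. The equation $p_n=\beta$ has a solution inside each $n$-crossing, and at most $d$ solutions on each arc. □

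We now couple two copies of the valley so that each can drive the other. This creates feedback of both signs, which could destroy the P-property. We pass all the feedback through two extra variables and dominate it by a skew-symmetric coupling between them.

**Example 2.2** Let $m=2n+2$ and $z=(w_1,x^1,w_2,x^2)$, where $w_1,w_2\in\mathbb R$ and $x^1,x^2\in\mathbb R^n$. With $\Omega=400\cdot8^{n-1}$, define

$$M=\begin{pmatrix}1&0&\Omega&-2\mathbf 1^T\\-200b&T&0&0\\-\Omega&-2\mathbf 1^T&1&0\\0&0&-200b&T\end{pmatrix},\qquad
q^1=\begin{pmatrix}1\\100b-c\\2\Omega\\\mathbf 1\end{pmatrix},\qquad
q^2=\begin{pmatrix}2\Omega\\\mathbf 1\\1\\100b-c\end{pmatrix}.$$

All entries are integers with $O(m)$ bits. By *problem $\alpha$* we mean the constraints (3) with $q=q^\alpha$.

To each coordinate $j$ of $z$ we assign a problem $\alpha(j)$ and a point $z^{(j)}$, as follows.

| Coordinate $j$ | $\alpha(j)$ | $z^{(j)}$ |
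|---|---|---|
| $w_1$ | 1 | $(1,\ 100e^1,\ 0,\ 0)$ |
| $x^2_k$ | 1 | $(1,\ 100e^1,\ 0,\ e^k)$ |
| $w_2$ | 2 | $(0,\ 0,\ 1,\ 100e^1)$ |
| $x^1_k$ | 2 | $(0,\ e^k,\ 1,\ 100e^1)$ |

**Lemma 2.2** In Example 2.2:

(i) every principal minor of $M$ is at least $1$;

(ii) in problem $\alpha(j)$, the point $z^{(j)}$ lies in $\mathcal F^0$, its $j$th pair $(G_j,H_j)$ equals $(1,2)$, and all its other pairs are complementary.

**Proof.** (i) A principal submatrix that omits $w_2$ is unit lower triangular in the order $x^2,w_1,x^1$. One that omits $w_1$ is unit lower triangular in the order $x^1,w_2,x^2$.

Suppose that it contains $w_1$, $w_2$, and the coordinates of $x^1,x^2$ indexed by $I_1,I_2$. Eliminating the two unit triangular blocks leaves the Schur complement

$$\begin{pmatrix}1&\Omega-\kappa(I_2)\\-\Omega-\kappa(I_1)&1\end{pmatrix},\qquad \kappa(I)=400\,\mathbf 1^TT_{II}^{-1}b_I,\quad\kappa(\emptyset)=0.$$

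Write the entries of $T_{II}^{-1}b_I$ as $8^{k-1}v_k$, $k\in I$. Then

$$v_k+2\sum_{i\in I,\ i<k}v_i=1,$$

so the $v_k$ are $1,-1,1,\dots$ in order. An alternating sum of increasing terms is at most its last term in absolute value. Hence $|\kappa(I)|\le\Omega$, and the minor is

$$1+(\Omega-\kappa(I_2))(\Omega+\kappa(I_1))\ge1.$$

(ii) Let $\alpha=\alpha(j)$, and let $\beta$ be the other index. The block of $H$ paired with $x^\alpha$ is the vector $y$ of Example 2.1, with

$$x=x^\alpha,\qquad p_0=200w_\alpha-100. \tag{11}$$

At $z^{(j)}$, these pairs are nonnegative and complementary by (9b). Also, $w_\beta=0$ and its partner is at least $\Omega-200>0$.

If $j$ is the coordinate $w_\alpha$, its pair is $(1,2)$, while $x^\beta=0$ has partner $\mathbf 1$. If $j$ is the coordinate $x^\beta_k$, the partner of $w_\alpha$ is $1-2+1=0$. The partner of $x^\beta=e^k$ is then $Te^k+\mathbf 1>0$, whose $k$th entry is $2$. □

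Since $q^1,q^2>0$, the unique feasible point of either problem is $z^*=0$. We can now prove the main result.

**Theorem 2.1** Let $m\ge4$ be even, and take the data of Example 2.2. For every $\psi$ satisfying Conditions A–B, there is an index $j$ with the following property. In problem $\alpha(j)$, let $f$ be any objective minimized over $\mathcal F^0$ at $z^{(j)}$, such as $f=0$ or $f(z)=\|z-z^{(j)}\|_2^2$. Then every run of degree $d$ from $z^{(j)}$ that halves the error has at least

$$2^{m/2-2}/d$$

steps.

**Proof.** Choose $j$ to minimize $\psi_j(1,2)$. By Lemmas 1.1 and 2.2(ii), $\Psi(z^{(j)})=\psi_j(1,2)$. Lemma 1.2 and Condition B(b) show that every tested point $z$ satisfies

$$\Psi(z)\le\psi_j(1,2)\le\psi_i(1,2)<\psi_i(2,2),\qquad i=1,\dots,m.$$

By (5), $0\le\min\{G_i(z),H_i(z)\}<2$ for every $i$. Thus the point $(p_0,x)$ given by (11) lies in $\mathcal V$. Lemma 2.1 gives $dN\ge2^{n-1}=2^{m/2-2}$. □

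These problems are well behaved in the sense of Ref. 1. For $f(z)=\|z-z^{(j)}\|_2^2$, the solution is regular. Moreover, $\Psi$ has no infeasible stationary point.

To see this, let $\xi,\eta$ be the multipliers of $G\ge0$, $H\ge0$ at a stationary point of $\Psi$ on $\mathcal F^0$. Put $\gamma=\xi-\nabla_x\psi$ and $\nu=\eta-\nabla_y\psi$. Then $\gamma+M^T\nu=0$. Condition B gives $\gamma_i\nu_i\ge0$, with strict inequality at each noncomplementary pair. A P-matrix reverses the sign of no nonzero vector (Ref. 5), so $\nu=0$ and the point is feasible. It follows, on dividing by $\rho$, that every limit point of stationary points of (2) as $\rho\to\infty$ is $z^*$.

We compare Theorem 2.1 with Refs. 9 and 12. The result of Ref. 9 concerns one function, with weights chosen to make its valley narrow. Here the function may be chosen after all the data are known. The result of Ref. 12 is uniform over self-concordant barriers, and rules out strongly polynomial bounds for linear programming. Our data have polynomial length, so Theorem 2.1 also rules out bounds polynomial in the input length. It does not bear on the complexity of the P-matrix complementarity problem itself, as the examples are easy to solve by other means.

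Lemma 2.1 does not use the sign constraints. It therefore also applies to unconstrained descent on the squared Fischer–Burmeister function, used in Ref. 14, with arbitrary positive weights $\omega_i$. Take $f=0$ and let $j$ minimize $\omega_j$. On the initial level set of $\sum_i\omega_i\phi(G_i,H_i)^2$, we have $|\phi(G_i,H_i)|\le\phi(1,2)<1$. The inequality $|\phi(s,t)|\ge(2-\sqrt2)|\min\{s,t\}|$ holds on all of $\mathbb R^2$ (Ref. 15), so we again have $(p_0,x)\in\mathcal V$.

## 3 Extent of the Lower Bound

### 3.1 Upper Bounds for P-Matrices

In this subsection, $M$ is any P-matrix, the constraints are (3), and $f=0$. We first show that the two right-hand sides in Theorem 2.1 cannot be replaced by one.

**Proposition 3.1** For each $M$ and $q$, there is a separable $\psi$ satisfying Conditions A–B such that, from every $z^0\in\mathcal F^0$, the segment to $z^*$ is a run with one step.

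**Proof.** Let $y^*=Mz^*+q$. For $K>0$, put $\psi(x,y)=\sum_i\psi_i(x_i,y_i)$, where

$$\psi_i(s,t)=\begin{cases}st+Ks\,(t-y_i^*)_+^3,& z_i^*=0,\\ st+Kt\,(s-z_i^*)_+^3,& z_i^*>0.\end{cases}$$

This function is $C^2$ and satisfies Conditions A–B.

For $z\in\mathcal F^0$, let $\Delta=z-z^*$. Define $(\sigma_i,v_i,\ell_i)$ to be $(\Delta_i,(M\Delta)_i,y_i^*)$ if $z_i^*=0$, and $((M\Delta)_i,\Delta_i,z_i^*)$ otherwise. Then $\sigma_i\ge0$, $v_i\ge-\ell_i$, and

$$\nabla\Psi(z)^T\Delta=\sum_i\sigma_i(\ell_i+2v_i)+4K\sum_i\sigma_i(v_i)_+^3. \tag{12}$$

The positive constants below depend only on $M$ and $q$. The first sum is at least $-C_1\|\Delta\|$. It is nonnegative for $\|\Delta\|\le C_2$, because then $\ell_i+2v_i\ge0$ both when $\ell_i=0$ and when $\ell_i>0$.

By the P-property and compactness, some $i$ satisfies $\sigma_iv_i=\Delta_i(M\Delta)_i\ge C_3\|\Delta\|^2$. Since $0\le\sigma_i\le C_4\|\Delta\|$, the second sum in (12) is at least $C_5\|\Delta\|^4$.

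For large $K$, (12) is therefore nonnegative throughout the convex set $\mathcal F^0$. Hence $\Psi$ is nonincreasing along every segment toward $z^*$. □

Next we show that the growth in Theorem 2.1 is correct up to the base of the exponential.

**Proposition 3.2** For each $M$, $q$ and $z^0\in\mathcal F^0$, there is a polygonal path from $z^0$ to $z^*$ with at most $4^m$ segments that is a run for every $\psi$ satisfying Conditions A–B.

**Proof.** Let $y^0=Mz^0+q$. For $0\le\tau\le1$, let $\Gamma_i(\tau)$ be the staircase formed by the four sets

$$\{0\}\times[\tau y_i^0,\infty),\quad[0,\tau z_i^0]\times\{\tau y_i^0\},\quad\{\tau z_i^0\}\times[0,\tau y_i^0],\quad[\tau z_i^0,\infty)\times\{0\}.$$

We claim that exactly one point $z(\tau)$ has $(z_i,(Mz+q)_i)\in\Gamma_i(\tau)$ for all $i$. Parametrize the staircase as $(X_i(v_i),X_i(v_i)-v_i)$, $v_i\in\mathbb R$. Here $X_i$ is continuous and piecewise affine, with slopes $0$ and $1$. We must solve

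$$F(v):=v-X(v)+MX(v)+q=0.$$

For any $v,v'$, we have $F(v)-F(v')=(I-\Lambda+M\Lambda)(v-v')$, with $\Lambda$ diagonal and $0\le\Lambda_{ii}\le1$. The determinant of this matrix is a convex combination of the principal minors of $M$, including the empty minor $1$. By compactness, $\|F(v)-F(v')\|\ge C\|v-v'\|$ for some $C>0$. Thus $F$ is injective with closed range. Its range is open by invariance of domain, so $F$ is bijective. This proves the claim.

Choose one of the four sets for each $i$. The pairs $(z,\tau)$ compatible with this choice form a polyhedron contained in the graph of $z(\cdot)$. Hence $[0,1]$ is covered by at most $4^m$ closed intervals on which $z(\cdot)$ is affine. Also, $z(1)=z^0$ and $z(0)=z^*$.

Along this path, each pair is nonnegative, and is either complementary or bounded by $(z_i^0,y_i^0)$. Lemma 1.1 gives $\Psi(z(\tau))\le\Psi(z^0)$. □

Thus, for even $m\ge4$, with the worst P-matrix and the best $\psi$ for that matrix, the worst-case number of straight steps lies between $2^{m/2-2}$ and $4^m$.

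### 3.2 Symmetric Positive Definite Matrices

For positive definite $M$, the product penalty is convex on the constraints (3). We show that the other example of Ref. 1 can still be exponentially slow. We then show that a single upper-level variable defeats the product penalty as well.

We symmetrize Example 2.1 by separating its scales, in the spirit of Ref. 8. Let $R=8^{n+4}$ and $D=\operatorname{diag}(R^{n-1},\dots,R,1)$. Let $S$ be the symmetric matrix that agrees with $DT$ on and below the diagonal. Put

$$\widehat H(p_0,x)=Sx-D(p_0b+c).$$

Then $D^{-1}\widehat H=y+Ex$, where $E$ is strictly upper triangular with $E_{ik}=2(8/R)^{k-i}$ for $i<k$. Since $Ee^1=0$, the statements (9) hold with $\widehat H$ in place of $y$.

**Lemma 3.1** The smallest eigenvalue of $S$ is at least $1/2$. If $x\ge0$, $\widehat H\ge0$, and $\min\{x_k,\widehat H_k\}\le2$ for all $k$, then

$$\|x\|_\infty\le2\cdot8^{n-1}(|p_0|+100). \tag{13}$$

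If also $|p_0|\le300$, then $(p_0,x)\in\mathcal V$.

**Proof.** The matrix $D^{-1/2}SD^{-1/2}$ has unit diagonal and off-diagonal entries $2\theta^{|k-i|}$, where $\theta=8/\sqrt R<1/9$. Its off-diagonal row sums are at most $4\theta/(1-\theta)<1/2$. As $D_{kk}\ge1$, the first claim follows.

Let $\varepsilon=\|Ex\|_\infty$, so that $\varepsilon\le32\|x\|_\infty/R$. The assumptions give $-\varepsilon\le r_k\le2$. By (7), $|p_k|\le8|p_{k-1}|+632+16\varepsilon$, and therefore

$$\|x\|_\infty\le8^{n-1}(|p_0|+100+3\varepsilon)\le8^{n-1}(|p_0|+100)+\tfrac3{1024}\|x\|_\infty .$$

This proves (13). If $|p_0|\le300$, then (13) gives $\varepsilon\le800/1024$. Hence $|r_k|\le2$. □

For the rest of the paper, $m=n+1\ge2$, $p_0=200u-100$, and $a=200Db$. Thus $\widehat H=Sx-au+D(100b-c)$.

**Theorem 3.1** There are a symmetric positive definite matrix $M$, a vector $q>0$ and a point $z^0\in\mathcal F^0$, with integer entries of $O(m^2)$ bits, such that the following hold for (3) with $f(z)=\|z-z^0\|_2^2$:

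(i) for $\psi=\sum_i\phi(x_i,y_i)^3$, every run of degree $d$ that halves the error has at least $2^{m-2}/d$ steps;

(ii) for $\psi=x^Ty$, a run with one straight step reaches the solution.

**Proof.** Let $z=(u,x)$, $z^0=(1,100e^1)$, and

$$M=\begin{pmatrix}K&-a^T\\-a&S\end{pmatrix},\qquad q=\begin{pmatrix}1\\D(100b-c)\end{pmatrix},\qquad K=1+2\|a\|_2^2+400\cdot8^{n-1}\|a\|_1.$$

By Lemma 3.1, $K>a^TS^{-1}a$. So $M$ is positive definite and $z^*=0$. By (9b) and $K>100a_1$, we have $z^0\in\mathcal F^0$, and only the pair of $u$ is noncomplementary there.

(i) By (4), $\Psi(z^0)\le1$. Lemma 1.2 and (4) give $\min\{G_i,H_i\}<2$ for all $i$ at every tested point. If $u\ge1$ at such a point, (13) gives $\|x\|_\infty\le400\cdot8^{n-1}u$. The partner $Ku-a^Tx+1$ of $u$ is then at least $u$, which forces $u<2$.

Hence $0\le u<2$ and $|p_0|\le300$ at every tested point. Lemmas 3.1 and 2.1 give $dN\ge2^{n-1}=2^{m-2}$.

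(ii) The function $P_\rho$ is convex, and $P_\rho(0)\le P_\rho(z^0)$ once $\rho\ge f(0)/\Psi(z^0)$. □

Finally, consider the following MPCC in $z=(u,x_0,x)$, with parameters $\delta,\epsilon>0$:

$$\min\quad(x_0/\delta-1)^2+(u-x_0/\delta)^2+\epsilon\|x-100e^1\|_2^2 \tag{14a}$$

$$\text{s.t.}\quad-1\le u\le2,\qquad 0\le x_0\perp x_0+\delta\ge0,\qquad0\le x\perp\widehat H\ge0. \tag{14b}$$

This is a bilevel program with one upper-level variable $u$, and both levels have strongly convex quadratic objectives. In contrast to Theorem 2.1, one of its parameters may depend on $\psi$.

**Theorem 3.2** There is a rational $\epsilon>0$ with $O(m^2)$ bits such that:

(i) for every $\delta>0$, the point $z^*=0$ is the unique solution and the only C-stationary point of (14), and it is regular;

(ii) for every $\psi$ satisfying Conditions A–B, there is $\delta\in(0,1]$ such that every run of degree $d$ for (14) that halves the error has at least $2^{m-2}/d$ steps.

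For $x^Ty$ and for the cubed Fischer–Burmeister penalty, one may take $\delta=1$.

**Proof.** (i) At a feasible point, $x_0=0$ and, by (13), $\|x\|_\infty\le800\cdot8^{n-1}$. Choose $\epsilon\le10^{-9}$, with $O(m^2)$ bits, so that

$$4\epsilon\|a\|_2\|x-100e^1\|_2\le1/100$$

for all such $x$.

If $|u|\le1/200$, then (9a) and positive definiteness force $x=0$ and $\widehat H>0$. In this case $f=1+u^2+10^4\epsilon$. Otherwise $f>1+1/40000>f(0)$. Thus $0$ is the unique solution. Its active constraints are $x_0\ge0$ and $x\ge0$, so it is regular.

At a C-stationary point, the multipliers $\gamma,\nu$ of $x,\widehat H$ satisfy

$$2\epsilon(x-100e^1)=\gamma+S\nu,\qquad\gamma^T\nu\ge0.$$

By Lemma 3.1, $\|\nu\|_2\le4\epsilon\|x-100e^1\|_2$, and so $|a^T\nu|\le1/100$. Stationarity in $u$ says that $-(2u+a^T\nu)$ is normal to $[-1,2]$ at $u$. This excludes both endpoints and gives $|u|\le1/200$. Then $x=0$ and $\widehat H>0$, whence $\nu=0$ and $u=0$.

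(ii) The unique minimizer of $f$ over $\mathcal F^0$ is $z^0=(1,\delta,100e^1)$. Number the pairs $0,\dots,n$. By (9b) and Lemma 1.1, $\Psi(z^0)=\psi_0(\delta,2\delta)$.

By Condition A and continuity, we may choose $\delta\in(0,1]$ with

$$\psi_0(\delta,2\delta)<\min_k\psi_k(2,2).$$

If all the functions $\psi_k$ coincide, as they do for the two named penalties, then $\delta=1$ suffices. By Lemma 1.2 and (5), every tested point has $\min\{x_k,\widehat H_k\}<2$ for all $k$. The bounds on $u$ give $|p_0|\le300$. Lemmas 3.1 and 2.1 complete the proof. □

## References

1. HU, X. M., and RALPH, D., *Convergence of a Penalty Method for Mathematical Programming with Complementarity Constraints*, Journal of Optimization Theory and Applications, Vol. 123, pp. 365–390, 2004.

2. RALPH, D., and WRIGHT, S. J., *Some Properties of Regularization and Penalization Schemes for MPECs*, Optimization Methods and Software, Vol. 19, pp. 527–556, 2004.

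3. HALL, J., NURKANOVIĆ, A., MESSERER, F., and DIEHL, M., *LCQPow: A Solver for Linear Complementarity Quadratic Programs*, arXiv:2211.16341, 2022.

4. POZHARSKIY, A., PACAUD, F., DIEHL, M., and NURKANOVIĆ, A., *CCOpt: An Open-Source Solver for Large-Scale Mathematical Programs with Complementarity Constraints*, arXiv:2604.18726, 2026.

5. COTTLE, R. W., PANG, J. S., and STONE, R. E., *The Linear Complementarity Problem*, Academic Press, Boston, MA, 1992.

6. MURTY, K. G., *Computational Complexity of Complementary Pivot Methods*, Mathematical Programming Study, Vol. 7, pp. 61–73, 1978.

7. FATHI, Y., *Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices*, Mathematical Programming, Vol. 17, pp. 335–344, 1979.

8. MAIRAL, J., and YU, B., *Complexity Analysis of the Lasso Regularization Path*, Proceedings of the 29th International Conference on Machine Learning, 2012.

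9. JARRE, F., *On Nesterov's Smooth Chebyshev–Rosenbrock Function*, Optimization Methods and Software, Vol. 28, pp. 478–484, 2013.

10. GÜRBÜZBALABAN, M., and OVERTON, M. L., *On Nesterov's Nonsmooth Chebyshev–Rosenbrock Functions*, Nonlinear Analysis, Vol. 75, pp. 1282–1289, 2012.

11. ALLAMIGEON, X., BENCHIMOL, P., GAUBERT, S., and JOSWIG, M., *Log-Barrier Interior Point Methods Are Not Strongly Polynomial*, SIAM Journal on Applied Algebra and Geometry, Vol. 2, pp. 140–178, 2018.

12. ALLAMIGEON, X., GAUBERT, S., and VANDAME, N., *No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial*, Proceedings of the 54th ACM Symposium on Theory of Computing, pp. 515–528, 2022.

13. TELGARSKY, M., *Benefits of Depth in Neural Networks*, Proceedings of the 29th Conference on Learning Theory, pp. 1517–1539, 2016.

14. HUANG, X. X., YANG, X. Q., and ZHU, D. L., *A Sequential Smooth Penalization Approach to Mathematical Programs with Complementarity Constraints*, Numerical Functional Analysis and Optimization, Vol. 27, pp. 71–98, 2006.

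15. TSENG, P., *Growth Behavior of a Class of Merit Functions for the Nonlinear Complementarity Problem*, Journal of Optimization Theory and Applications, Vol. 89, pp. 17–37, 1996.
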